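\documentclass[12pt]{article}

\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newenvironment{sciabstract}{\begin{quote}\bf}{\end{quote}}

\title{A Projection-Based Approach to the Consistency of Functional Regression Calibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{sciabstract}
Activity curves recorded by wearable devices are noisy versions of the curves that matter for health. Jadhav, Tekwe and Luan correct for this noise with a functional instrument and two least squares steps, based on $q$ and $p$ basis functions. Their main theorem states that the resulting regression coefficients have error $O_p(\sqrt{p/n})$. We give a short proof. At each time point the first step retains at most one direction of the noise, however large $q$ is. The normal equations of the second step then yield the rate $O_p(n^{-1/2})$, under fewer assumptions. The original proof treats the truncated models as exact, and we show that the theorem is false without such a convention. Our bound displays both truncation errors, so it also covers the case in which they do not vanish.
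\end{sciabstract}

\section*{Introduction}

Studies of physical activity and obesity often relate a scalar outcome $Y$, such as body mass index, to a daily activity curve $X(\cdot)$. An accelerometer reports only a proxy $W(\cdot)$ for this curve, with an error that may be correlated over the whole day. Regressing $Y$ on the proxy generally gives a biased estimate of the effect of activity.

Removing the bias requires extra information. In \cite{chakraborty} it comes from assuming that the error has a short range of dependence, and in \cite{jadhavma} it comes from replicates. When neither is available one can use an instrument $Z(\cdot)$, such as a step count curve. The method of \cite{tekwe} links the instrument to $X(\cdot)$ through a single constant. Jadhav, Tekwe and Luan \cite{jtl} let the link vary with time and apply regression calibration \cite{carroll}. They regress $W(\cdot)$ on $Z(\cdot)$ using $q$ basis functions, and then regress $Y$ on $p$ coefficients of the fitted curves. Their main result, Theorem 2 of \cite{jtl}, gives the rate $O_p(\sqrt{p/n})$ for the second regression.

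The only earlier proof that we know is the one in \cite{jtl}. It first obtains the rate $\sqrt{q/n}$ for the coefficients of the first regression, and then carries that rate through an expansion of the second estimate. This route needs a growth condition on $q$ and an eigenvalue condition on the first design matrix, neither of which is a hypothesis of the theorem. It also leaves a remainder bounded at order $\sqrt{q/n}$, which suffices for the stated rate only when $q=O(p)$.

We bypass the coefficients of the first regression. Only its fitted curves enter the second step, and these retain no more noise than a separate one-variable regression at each time point would. The whole proof then consists of two variance calculations and the inequalities of Cauchy--Schwarz and Bessel. Neither variance involves $p$, $q$ or the bases. Theorem 1 of \cite{jtl} is no longer needed, although it follows in one line with a better rate.

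The ingredients are classical. Splitting a series fit into an approximation error and projected noise is standard \cite{newey,belloni}, as is comparing a generated regressor with the true one \cite{pagan}. Pointwise regression is a familiar estimator for concurrent models. A ridge version is analyzed in \cite{manrique}, and \cite{chen} uses pointwise least squares as the first stage of an instrumental variable method. Our contribution is to use it as an upper bound for the noise in the series estimator of \cite{jtl}.

\section{Methodology}

\subsection{Model}

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_L$ be the inner product and norm of $L^2[0,1]$, and let $\|\cdot\|$ be the Euclidean norm. The model of \cite{jtl}, with the tildes on the parameters omitted, is
\begin{align*}
Y_i=\beta_0+\langle\beta,X_i\rangle+e_i,\qquad
W_i(t)=X_i(t)+\widetilde U_i(t),\qquad
X_i(t)=\theta(t)Z_i(t)+U_i(t).
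\end{align*}
The subjects $i=1,\dots,n$ are independent and identically distributed, and $(Y_i,W_i,Z_i)$ is observed. The instrument $Z_i$ is independent of each of $e_i$, $U_i$ and $\widetilde U_i$. These three errors may depend on one another. Setting $V_i=\theta Z_i$, $\xi_i=U_i+\widetilde U_i$ and $\varepsilon_i=e_i+\langle\beta,U_i\rangle$ gives
\begin{align}\label{reduced}
W_i=V_i+\xi_i,\qquad Y_i=\beta_0+\langle\beta,V_i\rangle+\varepsilon_i .
\end{align}

From now on a variable without the index $i$ stands for the whole sample, so that $Z(t)=\{Z_1(t),\dots,Z_n(t)\}'$, for example. We write $\|F\|_n^2=n^{-1}\sum_i\|F_i\|_L^2$ for a sample of curves and $\|a\|_n^2=n^{-1}\sum_i a_i^2$ for a sample of scalars.

\underline{Basis Expansion}: Let $(\phi_k)$ and $(\psi_j)$ be orthonormal bases of $L^2[0,1]$, and put $\theta_k=\langle\theta,\phi_k\rangle$ and $\beta_j=\langle\beta,\psi_j\rangle$ for $j,k\ge1$. The targets of estimation are $\theta_c=(\theta_1,\dots,\theta_q)'$ and $\beta_c=(\beta_0,\beta_1,\dots,\beta_p)'$, where $p,q\geq1$. The truncated functions are $\theta^{(q)}=\sum_{k=1}^q\theta_k\phi_k$ and $\beta^{(p)}=\sum_{j=1}^p\beta_j\psi_j$, and the truncation errors are
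\begin{align*}
r_\theta=\|V-\theta^{(q)}Z\|_n,\qquad
r_\beta=\Big(n^{-1}\sum_{i=1}^n\langle\beta-\beta^{(p)},V_i\rangle^2\Big)^{1/2}.
\end{align*}
We call the truncation \emph{exact} if $r_\theta=r_\beta=0$. This means that the truncated regression functions $\theta^{(q)}Z_i$ and $\beta_0+\langle\beta^{(p)},V_i\rangle$ agree with those in \eqref{reduced}. Both proofs in the appendix of \cite{jtl} adopt this convention at the outset, by substituting the truncated model for the full one.

\subsection{Two-Step Estimation Algorithm}

The estimates are those of \cite{jtl}. If a minimizer is not unique, any one may be taken.

\underline{Step 1}: Choose $\widehat\theta=\sum_{k=1}^q\widehat\theta_k\phi_k$ to minimize $\|W-\widehat\theta Z\|_n$. Put $\widehat\theta_c=(\widehat\theta_1,\dots,\widehat\theta_q)'$ and $\widehat V_i=\widehat\theta Z_i$. This step presupposes that $\phi_kZ_i\in L^2[0,1]$, which holds if the instruments or the basis functions are bounded. Let $P$ be the orthogonal projection, for the norm $\|\cdot\|_n$, onto the space $\{fZ: f\in\mathrm{span}(\phi_1,\dots,\phi_q)\}$. Then
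\begin{align}\label{proj}
\widehat V=PW,\qquad\text{and hence}\qquad \|\widehat V\|_n\le\|W\|_n .
\end{align}

\underline{Step 2}: Let $\widehat V_{ci}=(1,\langle\widehat V_i,\psi_1\rangle,\dots,\langle\widehat V_i,\psi_p\rangle)'$, and define $V_{ci}$ from $V_i$ in the same way. Choose $\widehat\beta_c$ to minimize $\sum_i(Y_i-\widehat V_{ci}'\widehat\beta_c)^2$. The normal equations are
\begin{align}\label{normal}
G\widehat\beta_c=\frac1n\sum_{i=1}^n\widehat V_{ci}Y_i,\qquad\text{where}\quad
G=\frac1n\sum_{i=1}^n\widehat V_{ci}\widehat V_{ci}' .
\end{align}

\section{Asymptotic Properties}

The dimensions $p,q$ and the bases may depend on $n$ and on the data. The model may also change with $n$, provided that the bound in Assumption \ref{A1} is uniform. For a positive random $\eta_n$, the notation $A_n=O_p(\eta_n)$ means that $A_n/\eta_n$ is bounded in probability.

\begin{assumption}\label{A1}
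The errors $e_i$, $U_i$ and $\widetilde U_i$ have mean zero, and
$$\max\{\|\theta\|_L,\ \|\beta\|_L,\ E\|X_i\|_L^2,\ E\|U_i\|_L^2,\ E\|\widetilde U_i\|_L^2,\ E(e_i^2)\}<\infty .$$
\end{assumption}

\begin{assumption}\label{A2}
Let $\phi=(\phi_1,\dots,\phi_q)'$. For some constant $b_1>0$, with probability tending to one,
$$\lambda_{min}\Big\{n^{-1}\sum_{i=1}^n\int_0^1 Z_i^2(t)\phi(t)\phi(t)'dt\Big\}\ge b_1 .$$
\end{assumption}

\begin{theorem}\label{thm1}
Under Assumptions \ref{A1} and \ref{A2},
$$\|\widehat\theta_c-\theta_c\|=O_p(n^{-1/2}+r_\theta).$$
\end{theorem}

For exact truncation this improves the rate $\sqrt{q/n}$ of Theorem 1 in \cite{jtl}. Neither Theorem \ref{thm1} nor Assumption \ref{A2} is used for the main result, which comes next.

\begin{assumption}\label{A3}
For some constant $b_3>0$, $\lambda_{min}(G)\ge b_3$ with probability tending to one.
\end{assumption}

\begin{theorem}\label{thm2}
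Under Assumption \ref{A1},
\begin{align}\label{main}
\|G(\widehat\beta_c-\beta_c)\|=O_p(n^{-1/2}+r_\theta+r_\beta).
\end{align}
If Assumption \ref{A3} also holds, then $\|\widehat\beta_c-\beta_c\|=O_p(n^{-1/2}+r_\theta+r_\beta)$. In particular, if the truncation is exact, or merely $r_\theta+r_\beta=O_p(\sqrt{p/n})$, then for any choice of $q$,
$$\|\widehat\beta_c-\beta_c\|=O_p(\sqrt{p/n}).$$
\end{theorem}

The last display is the conclusion of Theorem 2 in \cite{jtl}. The hypotheses there are Assumptions \ref{A1} and \ref{A3} together with fourth moments of the curves, uniformly bounded instruments, $p/n\to0$ and an upper bound on $\lambda_{max}(G)$. Theorem \ref{thm2} therefore contains that result. The following remarks concern the scope of the statement and play no part in its proof.

\begin{remark}\label{rem1}
Neither truncation error can be omitted. Let $\beta_0$ and all the errors be zero, and let $p=q=1$. Take $\phi_1=1$ and $\phi_2(t)=\sqrt2\cos(\pi t)$, and let $\zeta_i$ be independent symmetric random signs.

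(i) Let $\psi_j=\phi_j$, $Z_i=\zeta_i(\phi_1+\phi_2)$, $\theta=\phi_1$ and $\beta=\phi_2$. Then $r_\theta=0$, $Y_i=\zeta_i$ and $\widehat V_{ci}=(1,\zeta_i)'$. Once both signs have occurred, $\widehat\beta_1=1$, whereas $\beta_1=0$.

(ii) Let $Z_i=\zeta_i\phi_1$, $\theta=\phi_1+\phi_2$ and $\beta=\psi_1=\theta/\sqrt2$. Then $r_\beta=0$, $Y_i=\sqrt2\zeta_i$ and $\widehat V_{ci}=(1,\zeta_i/\sqrt2)'$. Once both signs have occurred, $\widehat\beta_1=2$, whereas $\beta_1=1$.

In both examples all variables are bounded and $G$ converges almost surely to a positive definite matrix. Thus Theorem 2 of \cite{jtl} is false if read without a convention or condition on the truncation.
\end{remark}

\begin{remark}\label{rem2}
By Bessel's inequality and \eqref{proj},
$$(p+1)\lambda_{min}(G)\le\mathrm{tr}(G)\le1+\|W\|_n^2=O_p(1).$$
So Assumption \ref{A3}, which is taken from \cite{jtl}, cannot hold when $p\to\infty$. This reflects the usual ill-posedness of functional linear regression \cite{hall}, and it is the reason for stating \eqref{main} without that assumption. For diverging $p$ and invertible $G$, \eqref{main} gives
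$$\|\widehat\beta_c-\beta_c\|=O_p\big\{(n^{-1/2}+r_\theta+r_\beta)/\lambda_{min}(G)\big\}.$$
\end{remark}

Both theorems are proved in the appendix.

\section{Discussion}

The noise that calibration adds to the fitted curves is of order $n^{-1/2}$ uniformly in $q$. Hence no balance between $q$ and $p$ is needed. The random quantities that control the noise in the proof do not involve the bases. The results therefore apply when $p$ and $q$ are cross-validated and the $\psi_j$ are empirical principal components, as in the numerical work of \cite{jtl}. Orthonormality of the $\phi_k$ is never used. Orthonormality of the $\psi_j$ enters only through Bessel's inequality and a bound on $\|\beta^{(p)}\|_L$, so any system for which these hold with fixed constants can be used instead. We have considered estimation only, and have not treated the limit law of the test statistic in \cite{jtl}.

\appendix

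\section{Proof of Theorem 1}

Both theorems rest on the following bound for the fitted curves.

\begin{lemma}\label{lem1}
Under Assumption \ref{A1}, $\delta:=\|\widehat V-V\|_n\le r_\theta+O_p(n^{-1/2})$.
\end{lemma}

\textbf{Proof}

By \eqref{reduced} and \eqref{proj}, $\widehat V-V=(PV-V)+P\xi$. Since $\theta^{(q)}Z$ lies in the range of $P$, we have $\|PV-V\|_n\le r_\theta$. It remains to bound $F=P\xi$.

Let $u(t)=Z(t)/\|Z(t)\|\in\mathbb R^n$, with $u(t)=0$ where $Z(t)=0$. As $F$ has the form $fZ$, the vector $F(t)$ is a multiple of $u(t)$, and so $F(t)'\xi(t)\le\|F(t)\|\,|u(t)'\xi(t)|$. The orthogonality of $F$ and $\xi-F$, followed by the Cauchy--Schwarz inequality, gives
\begin{align*}
\|F\|_n^2=\frac1n\int_0^1F(t)'\xi(t)\,dt\le\|F\|_n\,R,
\qquad\text{where}\quad R^2=\frac1n\int_0^1\{u(t)'\xi(t)\}^2dt .
\end{align*}
Thus $\|F\|_n\le R$. Given $Z$, for almost every $t$ the variables $\xi_1(t),\dots,\xi_n(t)$ are independent and centered, with variances at most $2EU_1^2(t)+2E\widetilde U_1^2(t)$. Since $u(t)$ is determined by $Z$ and $\sum_iu_i^2(t)\le1$, the same bound holds for $E\{u(t)'\xi(t)\}^2$. Integrating over $t$,
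$$E(R^2)\le\frac2n\big(E\|U_1\|_L^2+E\|\widetilde U_1\|_L^2\big),$$
so $R=O_p(n^{-1/2})$. \hfill$\square$

\medskip
\textbf{Proof of Theorem 1}

On the event in Assumption \ref{A2},
$$\sqrt{b_1}\,\|\widehat\theta_c-\theta_c\|\le\|(\widehat\theta-\theta^{(q)})Z\|_n\le\delta+r_\theta,$$
and Lemma \ref{lem1} applies. \hfill$\square$

\section{Proof of Theorem 2}

By \eqref{reduced}, $Y_i-\widehat V_{ci}'\beta_c=\varepsilon_i+\rho_i$, where
$$\rho_i=\langle\beta-\beta^{(p)},V_i\rangle+\langle\beta^{(p)},V_i-\widehat V_i\rangle,
\qquad\text{so that}\quad\|\rho\|_n\le r_\beta+\|\beta\|_L\,\delta .$$
The normal equations \eqref{normal} become
\begin{align*}
G(\widehat\beta_c-\beta_c)
=\frac1n\sum_{i=1}^nV_{ci}\varepsilon_i
+\frac1n\sum_{i=1}^n(\widehat V_{ci}-V_{ci})\varepsilon_i
+\frac1n\sum_{i=1}^n\widehat V_{ci}\rho_i .
\end{align*}
Apply Bessel's inequality to each term, and the Cauchy--Schwarz inequality to the last two. Together with \eqref{proj}, this gives
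\begin{align}\label{bound}
\|G(\widehat\beta_c-\beta_c)\|\le S+\delta\,\|\varepsilon\|_n+(1+\|W\|_n)(r_\beta+\|\beta\|_L\,\delta),
\end{align}
where
$$S^2=\Big(\frac1n\sum_{i=1}^n\varepsilon_i\Big)^2+\Big\|\frac1n\sum_{i=1}^n\varepsilon_iV_i\Big\|_L^2 .$$

Given $Z$, the curves $V_i$ are fixed, and the $\varepsilon_i$ are independent and centered with variances at most $\sigma^2=2E(e_1^2)+2\|\beta\|_L^2E\|U_1\|_L^2$. The cross terms in $S^2$ therefore have mean zero, and
$$E(S^2)\le\frac{\sigma^2}{n}\big(1+E\|V_1\|_L^2\big).$$
By Assumption \ref{A1}, the variables $V_1=X_1-U_1$, $W_1=X_1+\widetilde U_1$ and $\varepsilon_1$ have bounded second moments. Markov's inequality gives $S=O_p(n^{-1/2})$ and $\|\varepsilon\|_n+\|W\|_n=O_p(1)$. Inserting these bounds and Lemma \ref{lem1} into \eqref{bound} proves \eqref{main}.

On the event in Assumption \ref{A3}, $\|\widehat\beta_c-\beta_c\|\le b_3^{-1}\|G(\widehat\beta_c-\beta_c)\|$. Since $n^{-1/2}\le\sqrt{p/n}$, the remaining claims follow. \hfill$\square$

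\end{document}
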